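\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Talagrand Inequalities for the Sinkhorn Divergence\\ and the Coverage of Generative Ambiguity Sets}}
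\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative distributionally robust optimization protects a decision against
generators whose debiased Sinkhorn divergence $S_\eps$ from a nominal sampler
$P$ is at most a given radius. We ask how large the radius must be to cover
every law within a given relative entropy of $P$. Without regularization,
Talagrand's inequality gives one dimension-free answer both for strongly
log-concave laws and for Lipschitz images of a Gaussian. We show that, for the
quadratic cost, regularization separates these two cases. If $P$ is
$\alpha$-strongly log-concave, then
$S_\eps(Q,P)\le(2/\alpha)\KL(Q\|P)$ for every $\eps$ and in every dimension,
and the constant is sharp. For $L$-Lipschitz generators with $k$ Gaussian
inputs, outputs of norm at most $R$ and unrestricted output dimension, the
best constant is instead
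$\Theta\bigl(L^2\min\{R^2/\eps,\;k\log(L^2/\eps)\}\bigr)$,
provided that $k\ge2$, $L\le R$ and $L^2/\eps$ exceeds an absolute constant.
In particular, the Otto--Villani theorem has no dimension-free analogue for
the Sinkhorn divergence. In the same regime we determine the covering radius
for every entropy budget up to $1$, within a polylogarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A decision computed from the samples of a generative model inherits the errors
of that model. \citet{zhang2026} propose to guard against them by generative
distributionally robust optimization (GDRO). The decision is optimized against
all members of a generator family that lie within debiased Sinkhorn divergence
$\rho$ of the nominal law. This constraint can be estimated and differentiated
from samples, so it applies to models with no tractable likelihood.

An ambiguity set needs two guarantees. It should be small enough that the
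robust decision is useful, and large enough to contain the true law.
\citet[Theorem~3.2]{zhang2026} give a guarantee of the first kind: the radius
bounds the change in the expectation of any Lipschitz loss. The second kind,
coverage, is what makes the robust value an upper bound on the true risk.
Their theory does not address it, and their radii are fixed in advance or
tuned by validation.

\paragraph{The coverage problem.}
The error of a generative model is commonly controlled in relative entropy,
which is its excess log-loss. Relative entropy also measures a shift of the
latent prior under a fixed decoder. We therefore look for the best constant
in
\begin{equation}
    S_\eps(Q,P)\le \mathsf C\cdot\KL(Q\|P)\qquad\text{for all }Q.
    \label{eq:question}
\end{equation}
At $\eps=0$ the left side is $W_2^2(Q,P)$, and \eqref{eq:question} is the
inequality of \citet{talagrand1996}. It holds with $\mathsf C=2/\alpha$ if $P$
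is $\alpha$-strongly log-concave, and with $\mathsf C=2L^2$ if $P$ is the image
of a standard Gaussian under an $L$-Lipschitz generator. Both facts follow from
the theorem of \citet{otto2000} that a logarithmic Sobolev inequality implies
Talagrand's inequality. They do not transfer directly to $\eps>0$. The
divergence is a difference of transport values, and its square root violates
the triangle inequality \citep{lavenant2024}. We prove that the first fact
survives with no loss, and that the second fails by a factor whose order we
determine (Table~\ref{tab:constants}).

\begin{table}[ht]
\centering
\caption{Best constant in \eqref{eq:question} over two classes of nominal laws.
The last entry assumes $k\ge2$ and $C_0\eps\le L^2\le R^2$ for an absolute
constant $C_0$. The output dimension is unrestricted.}
\label{tab:constants}
\small
\begin{tabular}{lcc}
\toprule
Discrepancy & $\alpha$-strongly log-concave
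 & $L$-Lipschitz generator, $k$ inputs, output radius $R$\\
\midrule
$W_2^2$ (classical) & $2/\alpha$ & at most $2L^2$\\
$S_\eps$ (this paper) & $2/\alpha$
 & $\Theta\bigl(L^2\min\{R^2/\eps,\ k\log(L^2/\eps)\}\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Relation to prior work.}
The debiased divergence was introduced for generative modeling by
\citet{genevay2018}, and its positivity is due to \citet{feydy2019}.
\citet[Theorem~6.4]{feng2026} bounds $W_2$ in terms of $S_\eps$, which is the
opposite direction to the one needed here. Entropic versions of Talagrand's
inequality are known for other quantities. \citet{conforti2019} and
\citet{conforti2020} treat a Schr\"odinger cost whose reference diffusion is
built from $P$ itself. \citet{bai2023} and \citet{wang2022} treat
information-constrained transport without debiasing, where the cost does not
vanish at $Q=P$ and the bounds contain dimensional terms.

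The closest tools are the stability estimates for entropic maps and plans of
\citet{divol2024} and \citet{chiarini2024}. They rest on a uniform bound for the
Hessian of an entropic potential. For bounded outputs they lead to
\eqref{eq:question} with a constant of order $L^2R^2/\eps$, so we claim no
novelty for that branch of our upper bound. We use their comparison of
conditional laws (Lemma~\ref{lem:J}), but our other bounds need no uniform
Hessian estimate. Lemma~\ref{lem:twomap} is an entropic counterpart of the
two-map inequality of \citet{kolesnikov2013}; see also
\citet[Lemma~2.2]{gozlan2026}. Our lower bound borrows from mean-field spin
glasses the fact that a high power of an overlap produces a discontinuous
transition \citep{derrida1981}.

\paragraph{Contributions.}
\begin{itemize}
\item We prove Talagrand's inequality for the Sinkhorn divergence around every
strongly log-concave law. The constant is the classical one for every $\eps$,
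and no smoothness or boundedness is assumed (Section~\ref{sec:logconcave}).
\item For Lipschitz generators and $\eps\le\min\{L^2,R^2\}$, we give a covering
radius that depends on the latent dimension and not on the output dimension
(Section~\ref{sec:upper}).
\item In the regime of Table~\ref{tab:constants}, we construct generators for
which a small shift of one latent coordinate attains this radius up to an
absolute constant. A variant attains it up to a polylogarithmic factor for all
entropy budgets at most $1$ (Section~\ref{sec:lower}). As a result, a radius
that is valid for Wasserstein ambiguity can make GDRO account for an
arbitrarily small fraction of the true excess loss
(Section~\ref{sec:decisions}).
\end{itemize}

\section{Coverage in Generative Distributionally Robust Optimization}
\label{sec:method}

\subsection{Population Formulation}

All laws are Borel probability measures on $\R^d$ with finite second moment,
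and $|\cdot|$ is the Euclidean norm. For $\eps>0$ let
\begin{align*}
 \OT_\eps(\mu,\nu)&:=\min_{\pi\in\Pi(\mu,\nu)}
   \int|x-y|^2\dd\pi+\eps\KL(\pi\|\mu\otimes\nu),\\
 S_\eps(\mu,\nu)&:=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)
   -\tfrac12\OT_\eps(\nu,\nu),
\end{align*}
where $\Pi(\mu,\nu)$ is the set of couplings. We fix one decision context and
omit it from the notation. Let $P$ be the nominal law at that context,
$\{Q_\psi:\psi\in\Psi\}$ the adversarial family, and $f(w,y)$ the loss of a
decision $w$. GDRO minimizes
\begin{equation}
 \phi_\rho(w):=\sup\bigl\{\E_{Q_\psi}f(w,Y):\psi\in\Psi,\
 S_\eps(Q_\psi,P)\le\rho\bigr\}.
 \label{eq:gdro}
\end{equation}

\subsection{Entropy Budgets and Latent Shifts}

We say that a radius $\rho$ \emph{covers the budget} $\eta$ if
$S_\eps(Q,P)\le\rho$ whenever $\KL(Q\|P)\le\eta$.

Let $\gamma_k$ be the standard Gaussian law on $\R^k$, and suppose that
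$P=G_\#\gamma_k$. Every latent law $\zeta$ satisfies
$\KL(G_\#\zeta\|P)\le\KL(\zeta\|\gamma_k)$. Conversely, if $Q\ll P$, then
\begin{equation}
 \zeta:=\Bigl(\frac{\mathrm dQ}{\mathrm dP}\circ G\Bigr)\gamma_k
 \quad\text{satisfies}\quad
 G_\#\zeta=Q,\qquad \KL(\zeta\|\gamma_k)=\KL(Q\|P).
 \label{eq:lift}
\end{equation}
So covering a budget is the same as covering all changes of the latent prior
within that budget, with the generator held fixed. This is meaningful even
when $P$ has no density.

\section{Theoretical Analysis}
\label{sec:theory}

We state a sharp inequality for log-concave nominal laws
(Theorem~\ref{thm:logconcave}), upper and lower bounds for Lipschitz generators
(Theorems~\ref{thm:upper} and~\ref{thm:lower}), and their consequence for
decisions (Corollary~\ref{cor:decisions}). Appendix~\ref{app:proofs} contains
the complete proofs.

\subsection{Setup}

\paragraph{Assumptions.}
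Each result uses one of two assumptions on the nominal law.
\begin{itemize}[leftmargin=2.6em,itemsep=1pt,topsep=2pt]
\item[(A1)] $P$ is $\alpha$-strongly log-concave for some $\alpha>0$. That is,
it has a density $e^{-V}$ on the affine hull of its support, and
$V-\frac\alpha2|\cdot|^2$ is convex with values in $\R\cup\{+\infty\}$.
\item[(A2)] $P=G_\#\gamma_k$, where $G:\R^k\to\R^d$ is $L$-Lipschitz and
$|G|\le R$ for some $R\in(0,\infty]$.
\end{itemize}

\paragraph{Notation.}
The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. Under (A2) we set
\begin{equation}
 \ell:=\min\Bigl\{\frac{R^2}{\eps},\ k\log\Bigl(1+\frac{L^2}{\eps}\Bigr)\Bigr\},
 \qquad
 B(\eta):=\min\Bigl\{\ell L^2\eta,\ L^2\eta+\sqrt{\eps\ell L^2\eta}\Bigr\}.
 \label{eq:ell}
\end{equation}

\subsection{Strongly Log-Concave Nominal Laws}
\label{sec:logconcave}

The main step is a stability bound for entropic couplings in which $\eps$ does
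not appear.

\begin{lemma}[Stability of conditional laws]
\label{lem:twomap}
Let $P$ satisfy \textup{(A1)}, let $P$ and $\nu$ have compact support, and let
$\KL(Q\|P)<\infty$. Let $\pi^P$ and $\pi^Q$ be optimal for $\OT_\eps(P,\nu)$ and
$\OT_\eps(Q,\nu)$. Write $\pi^P_y$ and $\pi^Q_y$ for their conditional laws
given the second coordinate. Then
\[
 \int W_2^2(\pi^Q_y,\pi^P_y)\dd\nu(y)\le\frac2\alpha\KL(Q\|P).
\]
\end{lemma}

\begin{proof}[Proof sketch]
Expand $\KL(\pi^Q\|\pi^P)$ by the chain rule in both orders. Conditioning on the
first coordinate gives $\KL(Q\|P)$ plus a term $J$ that can be large when $\eps$
is small. Conditioning on the second gives relative entropies with respect to
the laws $\pi_y^P$. These laws are more log-concave than $P$, because the
entropic potential is convex. The extra convexity contributes a Bregman
divergence of the potential, and optimality of $\pi^Q$ shows that this
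contribution is at least $J$. The two terms cancel. See
Appendix~\ref{app:twomap}.
\end{proof}

\begin{theorem}[Talagrand inequality for the Sinkhorn divergence]
\label{thm:logconcave}
Under \textup{(A1)}, for every $\eps>0$ and every $Q$ with $\KL(Q\|P)<\infty$,
\begin{equation}
 S_\eps(Q,P)\le W_2(Q,P)\sqrt{\frac2\alpha\KL(Q\|P)}
 \le\frac2\alpha\KL(Q\|P).
 \label{eq:talagrand}
\end{equation}
Equality holds throughout when $P=\mathcal N(0,\alpha^{-1}I)$ and $Q$ is a
translate of $P$. Moreover, every law $\nu$ satisfies
\begin{equation}
 \bigl|S_\eps(Q,\nu)-S_\eps(Q,P)-S_\eps(P,\nu)\bigr|
 \le2\,W_2(P,\nu)\sqrt{\frac2\alpha\KL(Q\|P)}.
 \label{eq:cosine}
\end{equation}
\end{theorem}

\begin{remark}[Empirical centers]
Inequality \eqref{eq:cosine} is a substitute for the missing triangle
inequality. Take for $\nu$ the empirical law $\widehat P_M$ of $M$ nominal
samples. It shows that the ball around $\widehat P_M$ of radius
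\[
 2\eta/\alpha+S_\eps(P,\widehat P_M)+2W_2(P,\widehat P_M)\sqrt{2\eta/\alpha}
\]
contains every $Q$ with $\KL(Q\|P)\le\eta$.
\end{remark}

\subsection{A Covering Radius for Lipschitz Generators}
\label{sec:upper}

\begin{theorem}[Upper bound]
\label{thm:upper}
Under \textup{(A2)}, if $0<\eps\le\min\{L^2,R^2\}$ and $\KL(Q\|P)\le\eta$, then
\[
 S_\eps(Q,P)\le C\,B(\eta).
\]
In particular, $S_\eps(Q,P)\le C\ell L^2\KL(Q\|P)$ for all $Q$.
\end{theorem}

\begin{proof}[Proof sketch]
The divergence is controlled by the cost of transporting $P$ to $Q$, measured
in the Bregman divergence of the self-transport potential of $P$. Positive
definiteness of the Gaussian kernel shows that the self-coupling moves the
point $G(z)$ by a squared distance of order at most
$\eps(k\log(1+L^2/\eps)+|z|^2)$. This bounds the Bregman divergence by a
weighted cost in the latent space. A weighted Gaussian Poincar\'e inequality
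handles the unbounded weight $|z|^2$. See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Matching Lower Bounds}
\label{sec:lower}

The factor $\ell$ is absent from the Wasserstein inequality. The next result
shows that it is necessary here, even for a mean shift of one latent
coordinate.

\begin{theorem}[Lower bound]
\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $k\ge2$
and $0<C_0\eps\le L^2\le R^2$. For each of \textup{(a)} and \textup{(b)} there
are a dimension $d$ and a generator $G$ satisfying \textup{(A2)} such that the
laws
\[
 P=G_\#\gamma_k,\qquad Q^{\eta}=G_\#\mathcal N(\sqrt{2\eta}\,e_1,I_k)
\]
satisfy $\KL(Q^\eta\|P)=\eta$ and the stated bound:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $S_\eps(Q^\eta,P)\ge c\,\ell L^2\eta$ for all
$0\le\eta\le\bigl(\eps/(\ell L^2)\bigr)^2$;
\item $S_\eps(Q^\eta,P)\ge c\,B(\eta)/\log^3\ell$ for all $0\le\eta\le1$.
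\end{enumerate}
Consequently, the best constant in \eqref{eq:question} over all generators
satisfying \textup{(A2)}, in all output dimensions, lies between $c\ell L^2$
and $C\ell L^2$.
\end{theorem}

\begin{proof}[Proof sketch]
We build a Lipschitz block of outputs whose self-coupling changes abruptly at a
critical output norm. Below that norm, coupled outputs have small overlap.
Above it, they have large overlap. Outputs on opposite sides of the critical
norm are then rarely coupled, however close they are. We let one latent
coordinate drive such blocks back and forth through their critical norms, at
all dyadic frequencies in a suitable range. This barely moves the output, but
it forces the self-coupling almost to preserve that coordinate. Shifting the
coordinate therefore has a large entropic cost. See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Failure of the Otto--Villani implication]
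Every law in (A2) satisfies the same logarithmic Sobolev inequality as
$\mathcal N(0,L^2I)$. Fix $L$ and $\eps\le L^2/C_0$, and let $k$ and $R$ grow.
Then the best constant in \eqref{eq:question} is unbounded. So it cannot be
bounded in terms of $\eps$ and the logarithmic Sobolev constant alone. With
$k=2$ and $R=L$ fixed, it is also unbounded as $\eps\downarrow0$, although it is
at most $2L^2$ at $\eps=0$.
\end{remark}

\subsection{Validity of the Robust Value}
\label{sec:decisions}

\begin{corollary}[Decision guarantee]
\label{cor:decisions}
Consider problem \eqref{eq:gdro} with a true law $P^\star$ that belongs to the
adversarial family and satisfies $\KL(P^\star\|P)\le\eta$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item Suppose that \textup{(A1)} holds and $\rho\ge2\eta/\alpha$, or that the
hypotheses of Theorem~\ref{thm:upper} hold and $\rho\ge CB(\eta)$. Then
$\E_{P^\star}f(w,Y)\le\phi_\rho(w)$ for every decision $w$ and every loss for
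which the expectations are defined.
\item Under the hypotheses of Theorem~\ref{thm:lower}, let
$0<\eta\le(\eps/(\ell L^2))^2$. There is such a problem in which all laws
satisfy \textup{(A2)}, the loss is $1$-Lipschitz in $y$,
$\E_{P^\star}f>\E_Pf$, and for all $\rho\ge0$
\[
 \phi_\rho-\E_Pf\le C\sqrt{\frac{\rho}{\ell L^2\eta}}\,
 \bigl(\E_{P^\star}f-\E_Pf\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Interpretation]
Under (A2), the radius $\rho=2L^2\eta$ covers the budget $\eta$ when the
constraint is $W_2^2\le\rho$. In the problem of part (ii), the same radius in
the Sinkhorn constraint accounts for only a fraction $O(\ell^{-1/2})$ of the
true excess loss. Under (A1), the Wasserstein radius $2\eta/\alpha$ can be kept
unchanged for every $\eps$.
\end{remark}

\section{Conclusion}

Talagrand's inequality holds for the debiased Sinkhorn divergence, with its
classical constant, around every strongly log-concave law. Around the output
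law of a Lipschitz generator the worst-case constant is of order $\ell L^2$,
in the regime of Theorem~\ref{thm:lower}. These results turn a relative entropy
bound on model error into a valid GDRO radius, provided the adversarial family
contains the true law.

The lower bounds are worst-case statements. Their generators have very large
output dimension, and we have not optimized the absolute constants. We leave
open whether the upper bound is sharp for $k=1$, what happens for
$\eps>L^2/C_0$, and how much of the factor $\log^3\ell$ in
Theorem~\ref{thm:lower}(b) can be removed.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}
\label{app:prelim}

\paragraph{Normalization.}
A dilation of the outcome space multiplies $\eps$, $S_\eps$, $W_2^2$,
$1/\alpha$, $L^2$ and $R^2$ by one common factor. It leaves $\KL$ and $\ell$
unchanged. All our statements are invariant under this operation, so
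\emph{we take $\eps=2$ from now on} and write $S=S_2$. With $I(X;Y)$ denoting
mutual information, put
\[
 \Phi(\mu,\nu):=\max_{X\sim\mu,\,Y\sim\nu}\bigl\{\E\ip XY-I(X;Y)\bigr\}.
\]
Expanding the squared distance shows that this problem has the same optimizer
as $\OT_2(\mu,\nu)$, and that
\begin{equation}
 S(\mu,\nu)=\Phi(\mu,\mu)+\Phi(\nu,\nu)-2\Phi(\mu,\nu).
 \label{eq:SPhi}
\end{equation}
Centering both laws lowers $\Phi$ by the inner product of their means. Since
$S\ge0$ for compactly supported laws \citep[Theorem~1]{feydy2019}, such laws
satisfy
\begin{equation}
 S(\mu,\nu)\ge|\E_\mu X-\E_\nu Y|^2.
 \label{eq:means}
\end{equation}

\paragraph{Continuity.}
Glue a $W_2$-optimal coupling of $(\mu',\mu)$ to the entropic coupling of
$(\mu,\nu)$, as in \citet{eckstein2022}. Minkowski's inequality and data
processing give
$\sqrt{\OT_2(\mu',\nu)}\le\sqrt{\OT_2(\mu,\nu)}+W_2(\mu,\mu')$.
Hence $S$ is jointly continuous for $W_2$.

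\paragraph{Potentials.}
Let $P$ and $\nu$ have compact support. We use the standard form of the optimal
coupling; see \citet{feydy2019} or \citet[Section~2]{lavenant2024}. It is
$\pi^P=P\otimes K$, meaning $\pi^P(\mathrm dx,\mathrm dy)=P(\mathrm dx)K_x(\mathrm dy)$, where
\[
 K_x(\mathrm dy)=e^{\ip xy-\varphi(x)-\chi(y)}\nu(\mathrm dy),\qquad
 \varphi(x)=\log\int e^{\ip xy-\chi(y)}\dd\nu(y)\quad(x\in\R^d),
\]
and $\chi$ is continuous. When $\nu=P$ there is a unique choice with
$\chi=\varphi$, which we denote by $\varphi_P$. The function $\varphi$ is smooth
and convex. Its gradient and Hessian at $x$ are the mean and covariance of
$K_x$. For a smooth $U$ write
$D_U(x_1,x_0):=U(x_1)-U(x_0)-\ip{\nabla U(x_0)}{x_1-x_0}$. Direct computation
gives
\begin{equation}
 D_\varphi(x_1,x_0)=\KL(K_{x_0}\|K_{x_1})
 =\log\int e^{\ip{x_1-x_0}{\,y-\nabla\varphi(x_0)}}K_{x_0}(\mathrm dy).
 \label{eq:bregman}
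\end{equation}
For a compactly supported $Q$, let $\pi^Q$ be the optimal coupling of $(Q,\nu)$,
and define the finite number
\begin{equation}
 J:=\int\varphi\dd Q+\int\chi\dd\nu-\Phi(Q,\nu).
 \label{eq:J}
\end{equation}
The next lemma is the comparison that underlies the stability estimates of
\citet{divol2024} and \citet{chiarini2024}.

\begin{lemma}
\label{lem:J}
We have $\KL(\pi^Q\|\pi^P)=\KL(Q\|P)+J$. Moreover,
$J\le\E D_\varphi(X_1,X_0)$ for every coupling of $X_1\sim Q$ and $X_0\sim P$.
\end{lemma}

\begin{proof}
If $(X,Y)\sim\pi\in\Pi(Q,\nu)$, then
\[
 \KL(\pi\|Q\otimes K)=I(X;Y)-\E\ip XY+\int\varphi\dd Q+\int\chi\dd\nu .
\]
So $J$ is the minimum of $\KL(\pi\|Q\otimes K)$ over $\Pi(Q,\nu)$, and it is
attained at $\pi^Q$. The chain rule gives the first claim.

For the second, draw $Y\sim K_{X_0}$ given $(X_0,X_1)$. Then $Y\sim\nu$, so the
law of $(X_1,Y)$ belongs to $\Pi(Q,\nu)$. By convexity of relative entropy,
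$J\le\E\KL(K_{X_0}\|K_{X_1})$. Now apply \eqref{eq:bregman}.
\end{proof}

\begin{lemma}
\label{lem:sandwich}
Take $\nu=P$ and $\varphi=\chi=\varphi_P$. Then
\[
 2J\le S(Q,P)\le2J+\KL(Q\|P).
\]
The function $b_P(x):=e^{\varphi_P(x)-|x|^2/2}$ satisfies
\begin{equation}
 b_P(x)=\int\frac{e^{-|x-y|^2/2}}{b_P(y)}\dd P(y)\le1
 \qquad(x\in\R^d).
 \label{eq:b}
\end{equation}
\end{lemma}

\begin{proof}
Since $\Phi(P,P)=2\int\varphi_P\dd P$, equations \eqref{eq:SPhi} and
\eqref{eq:J} give
\[
 S(Q,P)=2J+E,\qquad E:=\Phi(Q,Q)-2\int\varphi_P\dd Q.
\]
We show that $0\le E\le\KL(Q\|P)$. For the upper bound assume that
$\KL(Q\|P)<\infty$, and let $\pi$ be the optimal self-coupling of $Q$. Then
$0\le\KL(\pi\|Q\otimes K)=\KL(Q\|P)-E$.

For the lower bound we use the Cauchy--Schwarz argument behind the positivity
theorem of \citet{feydy2019}. The equality in \eqref{eq:b} restates the
definition of $\varphi_P$. It shows that the measure $P/b_P$ has norm one for
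the positive definite kernel $e^{-|x-y|^2/2}$. The same holds for $Q/b_Q$.
Their inner product is $\int(b_P/b_Q)\dd Q$, which is therefore at most $1$.
By Jensen's inequality, $E=2\int\log(b_Q/b_P)\dd Q\ge0$. Finally, the choice
$Q=\delta_x$ has $b_Q(x)=1$ and gives $b_P(x)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:twomap}}
\label{app:twomap}

Put $U:=\varphi+\frac\alpha2|\cdot|^2$. On the affine hull of the support of
$P$, the law $\mu_0:=\pi^P_y$ has density $e^{-U-V_y}$, where
\[
 V_y(x):=V(x)-\tfrac\alpha2|x|^2-\ip xy+\chi(y)
\]
is convex. By Lemma~\ref{lem:J} and the chain rule,
\begin{equation}
 \int\KL(\pi^Q_y\|\pi^P_y)\dd\nu(y)=\KL(Q\|P)+J<\infty.
 \label{eq:chain}
\end{equation}
Fix $y$ for which $\mu_1:=\pi^Q_y$ has finite relative entropy with respect to
$\mu_0$. Let $(X_0,X_1)$ be a $W_2$-optimal coupling of $(\mu_0,\mu_1)$. We first
recall the proof of the transport inequality
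\begin{equation}
 \KL(\mu_1\|\mu_0)\ge\E D_U(X_1,X_0),
 \label{eq:above}
\end{equation}
for which see also \citet{cordero2002}.

Let $\mu_t$ be the law of $X_t=(1-t)X_0+tX_1$, identified with its density. Then
\[
 \KL(\mu_t\|\mu_0)=\int\mu_t\log\mu_t+\E V_y(X_t)+\E U(X_t).
\]
All three terms are bounded below, because the supports lie in a fixed compact
set. Hence they are finite at $t=0$ and $t=1$. The first is convex in $t$ by
displacement convexity of entropy \citep{mccann1997}. The second is convex
because $V_y$ is. Therefore
\[
 0\le\KL(\mu_t\|\mu_0)\le t\KL(\mu_1\|\mu_0)
 +\E\bigl[U(X_t)-(1-t)U(X_0)-tU(X_1)\bigr].
\]
Dividing by $t$ and letting $t\downarrow0$ proves \eqref{eq:above}.

Choose the optimal couplings measurably in $y$
\citep[Corollary~5.22]{villani2009}, and draw $y$ from $\nu$. This yields a
coupling of $X_0\sim P$ and $X_1\sim Q$ with
$\E|X_1-X_0|^2=\int W_2^2(\pi_y^Q,\pi_y^P)\dd\nu(y)$. By \eqref{eq:chain},
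\eqref{eq:above} and the second part of Lemma~\ref{lem:J},
\[
 \KL(Q\|P)+J\ \ge\ \frac\alpha2\E|X_1-X_0|^2+\E D_\varphi(X_1,X_0)
 \ \ge\ \frac\alpha2\E|X_1-X_0|^2+J.
\]
Subtracting $J$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:logconcave}}

We first prove \eqref{eq:cosine} for compactly supported laws. Let $(Y_0,Y_1)$
be a $W_2$-optimal coupling of $(P,\nu)$, and let $\nu_t$ be the law of
$Y_t=(1-t)Y_0+tY_1$. For $\mu\in\{P,Q\}$,
\[
 \Phi(\mu,\nu_t)=\max_{X\sim\mu}
 \bigl\{\E\ip X{Y_t}-I\bigl(X;(Y_0,Y_1)\bigr)\bigr\},
\]
where the maximum is over all couplings of $X$ with the pair $(Y_0,Y_1)$.
Indeed, data processing bounds the right side by the left. Equality is attained
by drawing $X$, given $(Y_0,Y_1)$, from the optimal coupling of $(\mu,\nu_t)$
conditioned on $Y_t$. Let $m^\mu_t(Y_t)$ be the conditional mean of this $X$.

Thus $t\mapsto\Phi(\mu,\nu_t)$ is a maximum of affine functions with bounded
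slopes. It is convex and Lipschitz, and for almost every $t$ its derivative is
the slope of a maximizer, namely $\E\ip{m_t^\mu(Y_t)}{Y_1-Y_0}$. The distance
between the means of two laws is at most their $W_2$ distance. So
Lemma~\ref{lem:twomap}, applied with $\nu_t$, gives
\[
 \E|m_t^Q(Y_t)-m_t^P(Y_t)|^2\le\frac2\alpha\KL(Q\|P).
\]
Put $\Delta(\cdot):=\Phi(Q,\cdot)-\Phi(P,\cdot)$. By the Cauchy--Schwarz
inequality and integration in $t$,
\[
 |\Delta(\nu)-\Delta(P)|\le W_2(P,\nu)\sqrt{\tfrac2\alpha\KL(Q\|P)}.
\]
By \eqref{eq:SPhi}, $S(Q,\nu)-S(Q,P)-S(P,\nu)=-2(\Delta(\nu)-\Delta(P))$. This
proves \eqref{eq:cosine} in the compact case.

In general, condition $P$, $Q$ and $\nu$ on a centered ball whose radius tends
to infinity. Conditioning on a ball preserves (A1). The three laws converge in
$W_2$, and the relative entropy converges by dominated convergence. So
\eqref{eq:cosine} passes to the limit.

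Taking $\nu=Q$ gives the first inequality in \eqref{eq:talagrand}. The second
is the classical inequality $W_2^2(Q,P)\le\frac2\alpha\KL(Q\|P)$
\citep{otto2000}. If $P=\mathcal N(0,\alpha^{-1}I)$ and $Q$ is its translate by
$v$, all three terms of \eqref{eq:talagrand} equal $|v|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use the following result of \citet[Corollary~5.1]{bgl2001}. Suppose that an
absolutely continuous law $\mu$ on $\R^k$ satisfies the Poincar\'e inequality
$\Var_\mu g\le A\int|\nabla g|^2\dd\mu$. Then every law $\mu'$ admits a coupling
of $Z\sim\mu$ and $Z'\sim\mu'$ with
\begin{equation}
 \E\min\bigl\{|Z-Z'|^2/A,\ |Z-Z'|/\sqrt A\bigr\}\le C\KL(\mu'\|\mu).
 \label{eq:bgl}
\end{equation}
Following an idea of \citet{gozlan2010}, we apply it after a nonlinear change
of variables.

\begin{lemma}[Weighted Gaussian transport]
\label{lem:weighted}
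Let $\sigma(z):=\sqrt{k+|z|^2}$. Every law $\zeta$ on $\R^k$ admits a coupling
of $Z_0\sim\gamma_k$ and $Z_1\sim\zeta$ such that
$D:=(\sigma(Z_0)+\sigma(Z_1))|Z_1-Z_0|$ satisfies
\[
 \E\min\{D,D^2\}\le Ck\KL(\zeta\|\gamma_k).
\]
\end{lemma}

\begin{proof}
All integrals are with respect to $\gamma_k$. For a polynomial $h$, integration
by parts gives $\int|z|^2h^2=k\int h^2+2\int h\ip z{\nabla h}$. By Young's
inequality,
\[
 \int|z|^2h^2\le2k\int h^2+4\int|\nabla h|^2 .
\]
Let $g$ be a polynomial with mean zero, and let $u$ be a polynomial solution of
$\ip z{\nabla u}-\Delta u=g$. We have the Bochner identity
$\int g^2=\int|\nabla u|^2+\int\|\nabla^2u\|_{\mathrm{HS}}^2$. Applying the last
display to each partial derivative of $u$ gives
$\int\sigma^2|\nabla u|^2\le4k\int g^2$. Since
$\int g^2=\int\ip{\nabla g}{\nabla u}$, the Cauchy--Schwarz inequality yields
\[
 \Var_{\gamma_k}g\le4k\int|\nabla g|^2/\sigma^2 .
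\]
By density, this holds for all $g$ in the Sobolev space $H^1(\gamma_k)$.

The bijection $T(z):=\sigma(z)z$ has $\|\nabla T\|_{\mathrm{op}}\le2\sigma$. So
$T_\#\gamma_k$ satisfies the Poincar\'e inequality with $A=16k$. With
$\sigma_j=\sigma(z_j)$,
\[
 \ip{T(z_1)-T(z_0)}{z_1-z_0}
 =\tfrac12(\sigma_0+\sigma_1)|z_1-z_0|^2
 +\tfrac12(\sigma_1-\sigma_0)(|z_1|^2-|z_0|^2).
\]
The last term is nonnegative, so
$(\sigma_0+\sigma_1)|z_1-z_0|\le2|T(z_1)-T(z_0)|$. Now apply \eqref{eq:bgl} to
$T_\#\gamma_k$ and $T_\#\zeta$, and pull the coupling back by $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $R<\infty$. Otherwise, project the outputs onto a large ball. This
preserves the Lipschitz bound and does not increase relative entropy, and we
can pass to the limit by continuity of $S$. In our normalization $L^2\ge2$ and
$R^2\ge2$, so $\eta\le CB(\eta)$. By Lemma~\ref{lem:sandwich} it suffices to
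prove $J\le CB(\eta)$, where $\nu=P$ and $\varphi=\varphi_P$. Put
$\kappa:=\log(1+L^2)\ge1$.

\medskip\noindent\textbf{Range of the self-coupling.}
Using the bound $b_P\le1$ inside the integral in \eqref{eq:b}, we get
\[
 b_P(G(z))\ge\int e^{-L^2|z-z'|^2/2}\dd\gamma_k(z')
 =\exp\Bigl(-\frac{k\kappa}2-\frac{L^2|z|^2}{2(1+L^2)}\Bigr).
\]
A second Gaussian integral gives $\int b_P^{-1}\dd P\le e^{k\kappa}$. Hence, for
$x_0=G(z)$,
\begin{equation}
 \int e^{|y-x_0|^2/2}K_{x_0}(\mathrm dy)=\frac{\int b_P^{-1}\dd P}{b_P(x_0)}
 \le e^{m(z)},\qquad m(z):=\tfrac32k\kappa+\tfrac12|z|^2.
 \label{eq:range}
\end{equation}

\medskip\noindent\textbf{The Bregman divergence.}
Write $m=m(z)\ge1$, $\delta=x_1-x_0$ and $u=\sqrt m\,|\delta|$. Let $\xi=Y-x_0$
with $Y\sim K_{x_0}$. By \eqref{eq:range} and Jensen's inequality,
$\E e^{\theta|\xi|^2/2}\le e^{\theta m}$ for $0<\theta\le1$, and
$|\E\xi|\le\sqrt{2m}$. By \eqref{eq:bregman} and Young's inequality,
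\[
 D_\varphi(x_1,x_0)=\log\E e^{\ip\delta{\xi-\E\xi}}
 \le\frac{|\delta|^2}{2\theta}+\theta m+\sqrt2\,u.
\]
For $\delta\ne0$ take $\theta=\min\{1,|\delta|/\sqrt m\}$. This gives
\begin{equation}
 D_\varphi(x_1,x_0)\le3u+\tfrac12|\delta|^2 .
 \label{eq:linear}
\end{equation}
Now suppose $u\le1$. We have $|\ip\delta{\xi-\E\xi}|\le uW$ with
$W:=|\xi|/\sqrt m+\sqrt2$. The case $\theta=1/m$ of the moment bound shows that
$\E W^2e^W\le C$. From $e^s\le1+s+s^2e^{|s|}$ we obtain
$D_\varphi(x_1,x_0)\le Cu^2$. Thus, for all $\delta$,
\begin{equation}
 D_\varphi(x_1,x_0)\le C\min\{u,u^2\}+\tfrac12|\delta|^2 .
 \label{eq:quadlin}
\end{equation}

\medskip\noindent\textbf{Transport in the latent space.}
Let $\zeta$ be the lift \eqref{eq:lift} of $Q$. We apply Lemma~\ref{lem:J} with
$X_j=G(Z_j)$, for two couplings of $Z_0\sim\gamma_k$ and $Z_1\sim\zeta$.

First take the coupling of Lemma~\ref{lem:weighted}. Since
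$m\le\frac32\kappa\sigma^2$, we have $u^2\le\frac32\kappa L^2D^2$. Since
$\sigma(Z_0)+\sigma(Z_1)\ge\max\{1,|Z_1-Z_0|\}$, we have
$|\delta|^2\le L^2\min\{D,D^2\}$. So \eqref{eq:quadlin} gives
\[
 J\le Ck\kappa L^2\eta.
\]

Next take a $W_2$-optimal coupling. Talagrand's Gaussian inequality gives
$\E|\delta|^2\le2L^2\eta$. Also $\E m(Z_0)\le2k\kappa$. By \eqref{eq:linear} and
the Cauchy--Schwarz inequality,
\[
 J\le6\sqrt{k\kappa L^2\eta}+L^2\eta .
\]
Finally, $|\nabla\varphi|\le R$ and $\nabla^2\varphi\preceq R^2I$. Hence
$D_\varphi\le\min\{\frac12R^2|\delta|^2,2R|\delta|\}$, and the same coupling
gives
\[
 J\le R^2L^2\eta\qquad\text{and}\qquad J\le3\sqrt{R^2L^2\eta}.
\]
Since $\min\{R^2,k\kappa\}\le2\ell$, these four bounds imply $J\le CB(\eta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph{A critical block.}
Let $\T=\R/\mathbb Z$. For integers $n,p\ge1$ and $\theta\in\T^n$, define the
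unit vectors
\[
 v(\theta):=\frac1{\sqrt{2n}}
 \bigl(1,\cos2\pi\theta_j,\sin2\pi\theta_j\bigr)_{j\le n}\in\R^{3n},
 \qquad F(\theta):=v(\theta)^{\otimes p}.
\]
Translations of $\theta$ act on $F(\theta)$ by orthogonal maps. We have
\[
 \ip{F(\theta)}{F(\theta')}=U(\theta-\theta'),\qquad
 U(\delta):=\Bigl(\frac1n\sum_{j\le n}\cos^2\pi\delta_j\Bigr)^p\in[0,1].
\]
For $\delta\in[-\frac12,\frac12]^n$,
\begin{equation}
 1-\pi^2p|\delta|^2/n\le U(\delta)\le e^{-4p|\delta|^2/n}.
 \label{eq:U}
\end{equation}
Thus $F$ is $\pi\sqrt{2p/n}$-Lipschitz. By differentiation, $U$ is
$\pi p$-Lipschitz for the supremum norm. With $\delta$ uniform on $\T^n$ and
$r,r'\ge0$, let
\[
 \Lambda(r):=\log\E e^{rU(\delta)},\qquad
 g(r,r'):=\tfrac12\Lambda(r)+\tfrac12\Lambda(r')-\Lambda(\sqrt{rr'}).
\]

\begin{lemma}
\label{lem:block}
We have $0\le g(r,r')\le\frac12|r-r'|$. If $\log p\ge50$, there is
$r_*\in[\frac14n\log p,\,4n\log p]$ such that
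\[
 g(r,r')\ge h/4-\log3
 \qquad\text{whenever }h\ge0,\ r\ge r_*+h\text{ and }0\le r'\le r_*-h.
\]
\end{lemma}

\begin{proof}
The function $\Lambda$ is convex, nondecreasing and $1$-Lipschitz, and
$\min\{r,r'\}\le\sqrt{rr'}\le(r+r')/2$. This gives the first claim.

Put $\tau:=\frac1{10}\sqrt{n/p}$ and $\beta:=\Pp(|\delta|\le\tau)$, with
$\delta$ uniform on $[-\frac12,\frac12]^n$. By \eqref{eq:U}, $U\ge0.9$ when
$|\delta|\le\tau$, and $U<\frac14$ when $|\delta|>6\tau$. Division by $6$ maps
the cube into itself, so $\Pp(U>\frac14)\le6^n\beta$. The ball of radius $\tau$
contains a cube of side $1/(5\sqrt p)$ and has volume at most
$(2\pi e\tau^2/n)^{n/2}$. Therefore
\[
 \beta\ge(5\sqrt p)^{-n},\qquad 6^n\beta\le(2.5/\sqrt p)^n .
\]
Let $\Pp_r$ be the law of $\delta$ tilted by $e^{rU-\Lambda(r)}$. The
probability $\Pp_r(U\ge\frac34)$ is continuous in $r$, is less than $\frac13$
at $r=0$, and tends to $1$. Choose $r_*>0$ at which it equals $\frac13$. Then
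\[
 \frac13\le e^{r_*}6^n\beta,\qquad
 2=\frac{\Pp_{r_*}(U<\frac34)}{\Pp_{r_*}(U\ge\frac34)}
 \le\frac{e^{-0.15r_*}}\beta .
\]
For $\log p\ge50$ these inequalities give
$\frac14n\log p\le r_*\le4n\log p$. It follows that
\[
 \frac{\Pp_{r_*}(\frac14<U<\frac34)}{\Pp_{r_*}(U\ge\frac34)}
 \le6^ne^{-0.15r_*}\le1,
\]
and hence $\Pp_{r_*}(U\le\frac14)\ge\frac13$. So for $h\ge0$,
\[
 \Lambda(r_*+h)-\Lambda(r_*)\ge\tfrac34h-\log3,\qquad
 \Lambda(r_*-h)-\Lambda(r_*)\ge-\tfrac14h-\log3.
\]
Now $g(r,r')\ge\frac12\Lambda(r)+\frac12\Lambda(r')-\Lambda(\frac{r+r'}2)$. By
convexity, the right side does not decrease when the interval $[r',r]$ is
enlarged. On the interval $[r_*-h,r_*+h]$ it is at least $h/4-\log3$.
\end{proof}

\paragraph{Step 1: Parameters.}
Let $a\le1/512$ be a small absolute constant, to be fixed in Step~2. Put
\[
 \lambda:=aL,\qquad\ell_1:=a\ell.
\]
Then $\ell_1\le aR^2$ and $\ell_1\le2ak\log L$. We choose $C_0$ after $a$. Since
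$R\ge L$, we may assume that $L$, $\lambda$ and $\ell_1$ exceed any given
absolute constant. Set
\[
 n:=\max\Bigl\{\lceil\sqrt{\ell_1}\,\rceil,\
 \min\bigl\{\lfloor(k-1)/8\rfloor,\lfloor\ell_1/50\rfloor\bigr\}\Bigr\},
 \qquad p:=\lceil e^{\ell_1/n}\rceil .
\]
Then $\log p\ge50$ and $\ell_1\le n\log p\le2\ell_1$. The two parts of the
theorem use the following parameters, for scales $i=0,\dots,I$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Part & $I$ & $n_i$ & $h_i$ & $\omega$\\
\midrule
(a) & $\lceil\log_2\ell_1\rceil$ & $\lceil2^{-i/2}n\rceil$ & $48(i+1)$
    & $\lambda\sqrt{\ell_1}$\\
(b) & $\lceil\log_2(\ell_1/\log^2\ell_1)\rceil$ & $\lceil n/\log\ell_1\rceil$
    & $2^i$ & $\lambda\sqrt{\ell_1}/\log\ell_1$\\
\bottomrule
\end{tabular}
\end{center}
Let $F_i,U_i,\Lambda_i,g_i$ and $r_i$ denote the objects
$F,U,\Lambda,g$ and $r_*$ for the pair $(n_i,p)$. By Lemma~\ref{lem:block},
$r_i\ge2^{-i/2}\ell_1/4$ in part (a), and $r_i\ge\ell_1/(4\log\ell_1)$ in part
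(b). Recall that $n\ge\sqrt{\ell_1}$ and that $\ell_1$ is large. In both parts
it follows that
\begin{equation}
 N:=2\sum_{i=0}^In_i\le8n,\qquad h_i\le\frac{r_i}2,\qquad
 \omega^2\sum_{i=0}^I\frac{4^{-i}h_i^2}{r_i}\le C\lambda^2,
 \label{eq:params}
\end{equation}
where $C$ does not depend on $a$.

\paragraph{Step 2: The generator.}
We use two blocks at each scale, indexed by $j\in\{0,1\}$. For $s\in[0,1]$ and
$\theta=(\theta_{ij})\in\T^N$ with $\theta_{ij}\in\T^{n_i}$, let
\[
 r_{ij}(s):=r_i+h_i\cos\bigl(2^{-i}\omega s+j\pi/2\bigr),\qquad
 \Xi(s,\theta):=\Bigl(\lambda s,\
 \bigl(\sqrt{r_{ij}(s)}\,F_i(\theta_{ij})\bigr)_{i,j}\Bigr).
\]
By \eqref{eq:params}, $r_i/2\le r_{ij}(s)\le6n_i\log p$. Hence
$\sum_{i,j}r_{ij}(s)\le96\ell_1$, and
\[
 |\Xi|^2\le a^2L^2+96aR^2\le R^2.
\]
The last bound in \eqref{eq:params} gives $|\partial_s\Xi|\le C\lambda$. Distinct
blocks use distinct coordinates of $\theta$. So the Lipschitz constant of $\Xi$
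in $\theta$ is at most $C\sqrt{p\log p}\le Cp$.

We have only $k-1$ latent coordinates with which to produce $\theta$. Let
\[
 m:=\lceil N/(k-1)\rceil,\qquad q:=\lceil96\pi p\ell_1\rceil.
\]
Define a homomorphism $\iota:\T^{k-1}\to\T^N$ by keeping the first $N$
coordinates of $(\tau,q\tau,\dots,q^{m-1}\tau)$. It is $2q^{m-1}$-Lipschitz. Its
image $H$ is a closed subgroup. Every point of $\T^N$ is within $1/q$ of $H$ in
the supremum norm, because the first $m$ base-$q$ digits of each coordinate of
$\tau$ can be prescribed freely. With $\mathsf N$ the standard normal
distribution function, set
\[
 G(z):=\Xi\bigl(\mathsf N(z_1),\ \iota(\mathsf N(z_2),\dots,\mathsf N(z_k))\bigr).
\]
The Lipschitz constant of $G$ is at most $C(\lambda+pq^{m-1})$. We bound the
second term in two cases.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item Suppose $n\le(k-1)/8$. Then $m=1$ and $n\ge\min\{k/32,\ell_1/100\}$. So
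$\log p\le2\ell_1/n\le200+128a\log L$.
\item Suppose $n>(k-1)/8$. Then $n=\lceil\sqrt{\ell_1}\,\rceil$, so
$\log p\ge\sqrt{\ell_1}/2$ and $q\le p^2$. Also $m\le32n/k$. So
$\log(pq^{m-1})\le2m\log p\le128\ell_1/k\le256a\log L$.
\end{itemize}
In both cases $pq^{m-1}\le C\sqrt L$, and $G$ is $C(aL+\sqrt L)$-Lipschitz. Fix
$a$ small and then $C_0$ large, so that this constant is at most $L$. Then $G$
satisfies (A2).

Under $P=G_\#\gamma_k$, the variable $s$ is uniform on $[0,1]$, and $\theta$ is
independent of $s$ and uniform on $H$. The first output coordinate determines
$s$, and hence $z_1$. Therefore $\KL(Q^\eta\|P)=\eta$.

\paragraph{Step 3: Reduction of the self-coupling to one dimension.}
Let $\pi^P$ be the optimal self-coupling of $P$. Let $s$ and $t$ be the first
coordinates of its two components, divided by $\lambda$. The group $H$ acts on
the outputs by orthogonal maps that preserve $P$. By uniqueness of $\varphi_P$,
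the value $\varphi_P(\Xi(s,\theta))$ for $\theta\in H$ depends only on $s$. Call
it $\bar\varphi(s)$. The density of $(s,t)$ under $\pi^P$ is then
\[
 e^{\lambda^2st-\bar\varphi(s)-\bar\varphi(t)}\
 \E\exp\Bigl(\sum_{i,j}\sqrt{r_{ij}(s)r_{ij}(t)}\,U_i(\delta_{ij})\Bigr),
\]
where $\delta$ is uniform on $H$.

The exponent inside the expectation is $96\pi p\ell_1$-Lipschitz in $\delta$ for
the supremum norm. Every coset of $H$ has a representative of norm at most
$1/q$. So replacing $H$ by a coset changes the expectation by a factor in
$[e^{-1},e]$. Averaging over cosets, the same is true when $H$ is replaced by
$\T^N$. On $\T^N$ the blocks are independent, and the expectation equals
$\exp\sum_{i,j}\Lambda_i(\sqrt{r_{ij}(s)r_{ij}(t)})$. Consequently, for some
positive function $A$, the density of $(s,t)$ is within a factor $e$ of
$A(s)A(t)\Gamma(s,t)$, where
\[
 \Gamma(s,t):=\exp\Bigl(-\frac{\lambda^2}2(s-t)^2
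 -\sum_{i,j}g_i\bigl(r_{ij}(s),r_{ij}(t)\bigr)\Bigr)\le1 .
\]

\paragraph{Step 4: The kernel $\Gamma$ is concentrated near the diagonal.}
Write $u:=\omega|s-t|$. Suppose that $2^{-i}u\in[2\pi/3,4\pi/3]$ for some
$0\le i\le I$. Choose $j$ so that $2^{-i}\omega(s+t)/2+j\pi/2$ is within $\pi/4$
of a zero of the cosine. The cosines in $r_{ij}(s)$ and $r_{ij}(t)$ then have
opposite signs, and each has absolute value at least $\sin(\pi/12)>\frac14$.
Apply Lemma~\ref{lem:block} with $h=h_i/4$ to this block, and use $g\ge0$ for
the others. This gives
\[
 \Gamma(s,t)\le3e^{-h_i/16}.
\]
If $u>\frac{4\pi}32^I$, then $u\ge\omega^2/\lambda^2$ in both parts, so
$\Gamma(s,t)\le e^{-\lambda^2u^2/(2\omega^2)}\le e^{-u/2}$. These cases cover all
$u\ge2\pi/3$. Inserting the values of $h_i$, we find for all $s,t$ that
\begin{equation}
 \Gamma(s,t)\le C(1+u)^{-4}\ \text{ in part (a)},\qquad
 \Gamma(s,t)\le3e^{-u/70}\ \text{ in part (b)}.
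 \label{eq:decay}
\end{equation}

In the other direction, the first claim of Lemma~\ref{lem:block} gives
\[
 -\log\Gamma(s,t)\le\frac{\lambda^2u^2}{2\omega^2}+u\sum_{i=0}^I2^{-i}h_i.
\]
Put $h:=1/\lceil\omega\rceil$ in part (a), and
$h:=1/\lceil\omega\log\ell_1\rceil$ in part (b). Then $\Gamma(s,t)\ge c$ whenever
$|s-t|\le h$.

\paragraph{Step 5: The self-coupling almost preserves $s$.}
Partition $[0,1]$ into $1/h$ intervals of length $h$. Since $s$ is uniform, each
interval $\mathcal I$ satisfies
\[
 c\Bigl(\int_{\mathcal I}A\Bigr)^2\le\pi^P(s\in\mathcal I,\ t\in\mathcal I)\le h.
\]
For each integer $l\ge0$, at most $2/h$ ordered pairs of intervals have indices
that differ by $l$. On such a pair, $u\ge(l-1)_+\omega h$. Suppose that a
function $\Psi(s,t)\ge0$ satisfies $\Psi\Gamma\le\Theta(u)$ with $\Theta$
nonincreasing. Summing over pairs of intervals gives
\begin{equation}
 \E_{\pi^P}\Psi\le C\sum_{l\ge0}\Theta\bigl((l-1)_+\omega h\bigr)
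 \le C\Bigl(\Theta(0)+\frac1{\omega h}\int_0^\infty\Theta\Bigr).
 \label{eq:cells}
\end{equation}
For $\xi\ge0$ take
\[
 \Psi_\xi:=\cosh(\xi(s-t))-1\le\xi^2(s-t)^2e^{\xi|s-t|}.
\]
By \eqref{eq:decay}, in part (a) with $\xi\le1$ we may use
$\Theta(u)=C(\xi/\omega)^2(1+u)^{-2}$. In part (b) with $\xi\le\omega/140$ we may
use $\Theta(u)=C(\xi/\omega)^2e^{-u/280}$. The law of $(s,t)$ is symmetric, so
$\log\E_{\pi^P}e^{\xi(s-t)}\le\E_{\pi^P}\Psi_\xi$. Now \eqref{eq:cells} gives
\begin{equation}
 \log\E_{\pi^P}e^{\xi(s-t)}\le
 \begin{cases}
  C\xi^2/\omega^2&\text{in part (a), for }0\le\xi\le1,\\
  C\xi^2\log\ell_1/\omega^2&\text{in part (b), for }0\le\xi\le\omega/140.
 \end{cases}
 \label{eq:mgf}
\end{equation}

\paragraph{Step 6: The cost of the shift.}
Let $0\le\eta\le1$ and $Q=Q^\eta$. Then
\begin{equation}
 \E_Qs-\E_Ps=\mathsf N(\sqrt\eta)-\tfrac12
 \in\bigl[\tfrac13\sqrt\eta,\ \tfrac12\sqrt\eta\bigr].
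 \label{eq:shift}
\end{equation}
Let $\pi^Q$ be the optimal coupling of $(Q,P)$, and define $J$ by \eqref{eq:J}
with $\nu=P$. Under $\pi^Q$, the mean of $s-t$ is the number in
\eqref{eq:shift}. Lemma~\ref{lem:J} and the variational formula for relative
entropy give, for $\xi\ge0$,
\[
 \eta+J=\KL(\pi^Q\|\pi^P)\ge\tfrac13\xi\sqrt\eta-\log\E_{\pi^P}e^{\xi(s-t)}.
\]
Lemma~\ref{lem:sandwich} gives $S(Q,P)\ge2J$. By \eqref{eq:means} and
\eqref{eq:shift}, $S(Q,P)\ge\lambda^2\eta/9\ge\eta$. Hence
\begin{equation}
 S(Q,P)\ge c\,(\eta+J+L^2\eta).
 \label{eq:final}
\end{equation}

In part (a), the restriction $\eta\le(2/(\ell L^2))^2$ implies
$\omega^2\sqrt\eta\le1$. Take $\xi=c\,\omega^2\sqrt\eta$ with $c$ small. By
\eqref{eq:mgf}, $\eta+J\ge c\,\omega^2\eta\ge c\,\ell L^2\eta$. With
\eqref{eq:final}, this proves (a).

In part (b), take $\xi=c\min\{\omega^2\sqrt\eta/\log\ell_1,\ \omega\}$ with $c$
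small. By \eqref{eq:mgf},
\[
 \eta+J\ge\tfrac16\xi\sqrt\eta
 \ge\frac c{\log^3\ell}\min\bigl\{\ell L^2\eta,\ \sqrt{\ell L^2\eta}\bigr\}.
\]
Since $B(\eta)\le L^2\eta+\min\{\ell L^2\eta,\sqrt{2\ell L^2\eta}\}$, inequality
\eqref{eq:final} proves (b).

The statement about the best constant follows from (a) and
Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:decisions}}

In part (i), Theorem~\ref{thm:logconcave} or Theorem~\ref{thm:upper} gives
$S_\eps(P^\star,P)\le\rho$. So $P^\star$ is feasible in \eqref{eq:gdro}.

For part (ii), take the generator of Theorem~\ref{thm:lower}(a), the adversarial
family $\{Q^{\eta'}:0\le\eta'\le\eta\}$, the true law $P^\star=Q^\eta$, and the
loss $f(w,y)=y_1$. Each $Q^{\eta'}$ is the image of $\gamma_k$ under
$G(\cdot+\sqrt{2\eta'}e_1)$, so it satisfies (A2). By
Theorem~\ref{thm:lower}(a), every feasible $\eta'$ is at most
$C\rho/(\ell L^2)$. By \eqref{eq:shift}, $\E_{P^\star}f>\E_Pf$ and
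\[
 \E_{Q^{\eta'}}f-\E_Pf\le\tfrac32\sqrt{\eta'/\eta}\,
 \bigl(\E_{P^\star}f-\E_Pf\bigr).
\]
Taking the supremum over feasible $\eta'$ proves the claim. \qed

\end{document}
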